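# On Undecidability of Convergence for Gradient Temporal-Difference Learning with Huber Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

TDRC($\lambda$)-Huber is a linear policy-evaluation algorithm that clips one scalar in the gradient correction of TDRC($\lambda$). Jin, White and Wang recently gave computable sufficient conditions for its convergence. We ask whether such conditions can be completed to an exact test, and show that they cannot. Fix any rational regularization parameter, stepsize ratio and clipping threshold, and use the stepsizes $1/(n+1)$. From a program, we construct a finite evaluation problem with the following property. If the program halts on every input, the stochastic iterates converge almost surely from every initialization. Otherwise, from every initialization, they fail to converge to the solution with positive probability. Deciding convergence is therefore $\Pi^0_2$-complete on the class we consider, and so is strictly harder than the halting problem. This holds for one-step off-policy learning from i.i.d. states, and for on-policy learning with state-dependent $\lambda$. In both cases the feature covariance and the mean TD matrix equal the identity, so the unclipped algorithms always converge.

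## 1. Introduction

For linear temporal-difference (TD) methods, convergence is usually settled by a matrix calculation. The mean dynamics are linear, and the iterates converge when the coefficient matrix is Hurwitz. This approach covers on-policy TD (Tsitsiklis and Van Roy, 1997), TD with Regularized Corrections (TDRC; Ghiassian et al., 2020), and off-policy methods with eligibility traces (Liu et al., 2025).

To limit the influence of large Bellman errors, Patterson et al. (2023) clipped the secondary estimate in the gradient correction. Jin et al. (2026) combined this clipping with regularization and traces, and obtained TDRC($\lambda$)-Huber. Its mean ODE is nonlinear. They proved convergence under a small-gain condition, derived computable lower bounds on the regularization parameter $\beta$ that imply this condition, and suggested that the structure of the clipping could give less conservative criteria.

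How far can this be taken? The algorithm has linear features and a single scalar nonlinearity, and the problem is finite. One might hope for an exact test, or at least for a hierarchy of sufficient conditions that eventually certifies every convergent problem. We show that neither exists. Our contributions are as follows.

1. **A convergence dichotomy for the stochastic recursion.** We turn any Fractran program into a finite evaluation problem on which TDRC($\lambda$)-Huber converges if and only if the program halts on all inputs. The hyperparameters and stepsizes are fixed in advance. The equivalence holds for each initialization, with or without projection.

2. **The exact degree of undecidability.** Convergence is $\Pi^0_2$-complete on the class of problems we use. Hence neither convergence nor its failure admits a complete system of checkable certificates.

3. **A separation from the mean ODE.** On the same class, global asymptotic stability of the mean ODE does admit complete certificates. Convergence of the algorithm is thus a strictly harder question than the one through which it is normally proved.

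The closest earlier results mostly concern deterministic systems. Blondel et al. (2001) proved that global stability of discrete-time saturated linear systems is undecidable. Korda (2026) proved undecidability of Lyapunov stability for polynomial vector fields. Shevchenko et al. (2026) showed that global asymptotic stability of homogeneous ones is $\Sigma^0_1$-complete. Graça and Zhong (2023) constructed robustly noncomputable basins of attraction. In a stochastic setting, Baeumer and Kresin (2026) proved undecidability of stationarity for ReLU Hawkes processes. Their proof passes through a continuous-time network with a shut-down mechanism, and the switch in Section 4.4 plays a similar role.

These results do not transfer directly to stochastic approximation. Sampling noise can remove the exceptional trajectories that make an ODE fail to be globally stable. Persistent noise also tends to destroy unbounded computation in a bounded state space (Maass and Orponen, 1998; Braverman et al., 2012).

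Our proof uses the noise instead. With stepsizes $1/(n+1)$, the noise decays exponentially in ODE time. We store integers in the logarithms of two weights, which decay more slowly than the noise, so a valid computation can continue forever. The noise prevents these weights from encoding an infinite integer, and it loads every input with positive probability.

Several tools are borrowed. The finite control uses a two-phase clock, as in Branicky (1995) and Šíma and Orponen (2003), and we analyze it in the manner of ternary circuit simulation (Eichelberger, 1965). The probabilistic arguments adapt the perturbed-state method (Kushner and Yin, 2003) and the avoidance of unstable points (Pemantle, 1990; Brandière and Duflo, 1996).

Section 2 fixes the setting, and Section 3 states the results. Section 4 constructs the mean dynamics, and Section 5 treats the stochastic recursion. Section 6 discusses the parameters, and Section 7 concludes. Proofs are in the appendices.

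## 2. Preliminaries

### 2.1 TDRC($\lambda$)-Huber and Whitened Problems

We use the setting of Jin et al. (2026). The states $S_n$ form a finite irreducible Markov chain with transition matrix $P^o$ and invariant distribution $\xi$. The target policy has transition matrix $P$, and $\rho_n=P_{S_nS_{n+1}}/P^o_{S_nS_{n+1}}$. Write $\phi_n=\phi(S_n)\in\mathbb R^d$, $\gamma_n=\gamma(S_n)$ and $\lambda_n=\lambda(S_n)$. The trace and the TD error are

$$e_n=\lambda_n\gamma_n\rho_{n-1}e_{n-1}+\phi_n,\qquad \delta_n=\rho_n\big(R_{n+1}+\gamma_{n+1}\phi_{n+1}^\top\theta_n-\phi_n^\top\theta_n\big).$$

Let $\operatorname{clip}_\tau(z)=\max\{-\tau,\min\{z,\tau\}\}$ and $U_n=(x_n,\theta_n)$. The algorithm is

$$U_{n+1}=\Pi_{B(R)}\begin{pmatrix}x_n+\eta\alpha_n\big[e_n\delta_n-\phi_n\phi_n^\top x_n-\beta x_n\big]\\[1mm] \theta_n+\alpha_n\big[e_n\delta_n-\rho_n(1-\lambda_{n+1})\gamma_{n+1}\phi_{n+1}\operatorname{clip}_\tau(e_n^\top x_n)\big]\end{pmatrix}.\tag{1}$$

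Here $\Pi_{B(R)}$ is the projection onto the Euclidean ball of radius $R$, and $R=\infty$ means no projection. Throughout, $\beta\ge0$, $\eta>0$ and $\tau>0$ are arbitrary fixed rationals, and $\alpha_n=1/(n+1)$.

With stationary expectations, define

$$C=\mathbb E[\phi_0\phi_0^\top],\qquad A_\lambda=\mathbb E[\rho_0e_0(\phi_0-\gamma_1\phi_1)^\top],\qquad \mathcal H(x)=\mathbb E[\rho_0(1-\lambda_1)\gamma_1\phi_1\operatorname{clip}_\tau(e_0^\top x)].$$

We use the identity (Yu, 2017, Proposition 2.1)

$$\mathbb E[\rho_0(1-\lambda_1)\gamma_1\phi_1e_0^\top]=C-A_\lambda^\top.\tag{2}$$

We call a finite evaluation problem **whitened** if:

- its transition probabilities, features, discounts and $\lambda$-parameters are rational;
- the trace $e_n$ is a given function of $S_n$;
- the rewards are i.i.d. standard normal and independent of the states;
- $A_\lambda=C=I$.

The description of the problem includes $S_0$. Its value function is zero and is represented exactly, so the target of (1) is $u^*=0$. The mean ODE is

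$$\dot x=-\eta(1+\beta)x-\eta\theta,\qquad \dot\theta=-\theta-\mathcal H(x).\tag{3}$$

We write its right side as $\bar F(u)=Gu-(0,\mathcal H(x))$. The matrix $G$ is Hurwitz. The function $\mathcal H$ is bounded and Lipschitz, and by (2) it vanishes near the origin. Without clipping, the mean correction is identically zero. Thus TD($\lambda$) and linear TDRC($\lambda$) both have the mean primary dynamics $\dot\theta=-\theta$.

We consider two types of whitened problem.

- **Type I (one-step, off-policy).** Here $\lambda\equiv0$, the discount is a prescribed rational constant $\gamma\in(0,1)$, and $S_1,S_2,\ldots$ are i.i.d.
- **Type II (on-policy, episodic).** Here $P=P^o$, and $\lambda(s),\gamma(s)\in\{0,1\}$.

### 2.2 Fractran Programs

A Fractran program is a finite list of positive rationals (Conway, 1987). One step multiplies the current positive integer by the first entry of the list that gives an integer. If there is no such entry, the program halts. We call the program *total* if it halts from every positive integer.

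A property is $\Pi^0_2$ if it has the form "for all $k$ there is an $n$ such that a decidable condition holds." We use the following result, which builds on Kurtz and Simon (2007).

**Fact** (Endrullis et al., 2009). *The set of total Fractran programs is $\Pi^0_2$-complete.*

## 3. Main Results

**Theorem 1 (Convergence dichotomy).** *From a Fractran program one can compute a whitened problem of either prescribed type, and a radius $R_*$, such that the following holds for every $R\in[R_*,\infty]$ and every $U_0\in B(R)$.*

*(i) If the program is total, then $U_n\to u^*$ almost surely.*

*(ii) If it is not total, then $\mathbb P(\liminf_n\|U_n-u^*\|>0)>0$. In particular, $U_n$ does not converge to $u^*$ in probability.*

For $\beta=0$, Type I concerns the original TDC-Huber algorithm of Patterson et al. (2023).

**Corollary 2 (Complexity of convergence).** *On whitened problems of either type, deciding whether the unprojected recursion from $U_0=0$ converges to $u^*$ is $\Pi^0_2$-complete. This holds for almost sure convergence and for convergence in probability. For the projected recursion, with $R$ part of the input, the question is $\Pi^0_2$-hard.*

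Consequently, every computably enumerable family of valid, checkable sufficient conditions misses some convergent problem. The same holds for conditions that certify nonconvergence. The Collatz conjecture is a $\Pi^0_2$ statement, so one can construct a finite problem on which TDC-Huber converges if and only if that conjecture is true.

Stability of the mean ODE is an easier property.

**Proposition 3 (Certificates for the mean ODE).** *The whitened problems for which $u^*$ is globally asymptotically stable for (3) form a computably enumerable set.*

Hence no computable transformation of whitened problems reduces convergence of the algorithm to global stability of the mean ODE. These three results are proved in Appendix C.

## 4. Computation in the Mean ODE

### 4.1 Filter Representation

Put $a=\eta(1+\beta)$, $p=-\theta/(1+\beta)$ and $N=\mathcal H/(1+\beta)$. We identify $u$ with $(x,p)$. Equation (3) is the case $r=0$ of

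$$\dot x=a(p-x),\qquad \dot p=N(x)+r(t)-p.\tag{4}$$

Each coordinate $v$ of $x$ has a *companion* $p_v$. The pair $(v,p_v)$ is a stable two-stage filter applied to the *drive* $N_v(x)+r_v(t)$. Define

$$\Delta(z)=(1+z)(1+z/a),\qquad \kappa=\min\{1,a\}/16.$$

If the drive is $\Delta(z)v$, the pair has the solution $e^{zt}(1,1+z/a)$, and its other eigenvalue is $-1-a-z$.

An *$\varepsilon$-solution* is a solution of (4) on $[t_0,\infty)$ with $\|r(t)\|\le\varepsilon e^{-\kappa(t-t_0)}$. A *perturbed solution* is an $\varepsilon$-solution for some $\varepsilon$. Increasing $t_0$ makes $\varepsilon$ as small as we wish.

**Proposition 4 (Deterministic construction).** *From a Fractran program one can compute a map $N(x)=\sum_i v_i\operatorname{clip}_\tau(w_i^\top x)$ with rational coefficients that vanishes near the origin, numbers $T,B>1$, and three coordinates $m,y_1,y_2$ of $x$, with the following properties.*

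*(i) Suppose that the program is total. Then every perturbed solution either tends to zero or **stalls**. Stalling means that there are $j\in\{1,2\}$ and $\delta>0$ such that, for all large $t$,*
$$N_{y_j}(x')=\Delta(1/T)\,y_j'\qquad\text{whenever }\|x'-x(t)\|\le\delta.$$

*(ii) Suppose that the program is not total. Then there are $u^\circ$ with $\|u^\circ\|\le B$ and $\varepsilon>0$ such that $m(t)\to1$ for every $\varepsilon$-solution starting within $\varepsilon$ of $u^\circ$.*

The rest of this section gives the construction. The proofs are in Appendix A.

### 4.2 A Two-Counter Automaton

Let $D\ge2$ be a common multiple of the denominators in the program. Each residue $i$ modulo $D$ is either halting or determines a multiplier $f_i$.

The following automaton has two counters $z_1,z_2$. During one *tick*, counter $j$ changes linearly by its rate $\varrho_j$, except that it stops at zero. Test $j$ is performed at the middle of a tick and succeeds if $z_j<1$.

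| State | Rates $(\varrho_1,\varrho_2)$ | Next state |
|---|---|---|
| $\mathsf{count}_i$ | $(-1,1)$ | $\mathsf{clear}_{i+1}$ if test 1 succeeds, otherwise $\mathsf{count}_{i+1}$ |
| $\mathsf{clear}_i$ | $(-1,0)$ | $\mathsf{halt}$ if $i$ is halting, otherwise $\mathsf{mult}_i$ |
| $\mathsf{mult}_i$ | $(f_i,-1)$ | $\mathsf{restart}$ if test 2 succeeds, otherwise $\mathsf{mult}_i$ |
| $\mathsf{restart}$ | $(0,-1)$ | $\mathsf{count}_0$ |
| $\mathsf{halt}$ | $(0,0)$ | $\mathsf{halt}$ |

Started in $\mathsf{count}_0$ with counters $(n,0)$, the automaton moves $n$ to the second counter and finds $i=n\bmod D$. It then halts or returns to $\mathsf{count}_0$ with $(f_in,0)$. Each counter changes rate only three times between visits to zero. This will keep the simulation error bounded independently of $n$.

Let $\mathcal Q$ be the state set, and let $q_0=|\mathcal Q|$.

### 4.3 The Network

Let $\zeta$ be a sufficiently small power of $1/4$, and put $T=\zeta^{-2}$. A tick will last $2\pi T$, and $z_j$ will be stored as $y_j\approx e^{-2\pi z_j}$. Write $z_+=\max\{z,0\}$ and $\operatorname{step}(z)=z_+-(z-1)_+$.

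We define a vector $W$ of coordinates and a drive $g(W)$.

**Clock.** The complex coordinate $c_1+\mathrm ic_2$ has drive $\Delta(\mathrm i/T)(c_1+\mathrm ic_2)$.

**Boolean coordinates.** Two enable signals $E^\pm$ and two tests $O_j$ have the respective drives

$$\operatorname{step}\Big(3+\frac{\pm c_1-1}{10\zeta}\Big),\qquad \operatorname{step}(1000y_j-10).$$

All other Boolean coordinates are threshold gates. The gate $[\sum_lk_lv_l\ge k_0]$, with integer coefficients and Boolean inputs $v_l$, has drive $\operatorname{step}(5(\sum_lk_lv_l-k_0)+3)$. A *latch* with data $V$, enable signal $E$ and output $Z$ consists of the three gates

$$J_1=V\wedge E,\qquad J_0=\neg V\wedge E,\qquad Z=[Z+J_1-J_0\ge1].$$

There are three families of latches:

- $Y_q$, for $q\in\mathcal Q$, has enable signal $E^+$ and data $X_q$.
- $Y_{j,\varrho}$, for each rate $\varrho$ of counter $j$, has enable signal $E^+$. Its data is the OR of the $X_q$ with $\varrho_j(q)=\varrho$.
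- $X_q$, for $q\in\mathcal Q$, has enable signal $E^-$. Its data is the statement that the next state is $q$. This is an OR of terms $Y_{q'}$, $Y_{q'}\wedge O_j$ and $Y_{q'}\wedge\neg O_j$, read from the table.

**Counters.** The coordinate $y_j$ has drive

$$y_j-(y_j-1)_++\sum_\varrho\big(\Delta(-\varrho/T)-1\big)\big[(8Y_{j,\varrho}-4+y_j)_+-(8Y_{j,\varrho}-4)_+\big].\tag{5}$$

**Monitors.** Two coordinates $M_1,M_2$ have the respective drives

$$|c_1|+|c_2|,\qquad \Theta:=\sum_q\Big(\tfrac12-\big|X_q-\tfrac12\big|\Big)+\Big|\sum_qX_q-1\Big|.$$

Using $|z|=z_++(-z)_+$, each component of $g$ is an affine function plus a linear combination of terms $\ell(W)_+$ with $\ell$ affine. Let $g^\sigma$ be obtained by replacing each such term by $(\ell(W)+\sigma)_+$. A *run* is a solution of the filter equations on $[t_0,\infty)$ with drive $g^{\sigma(t)}(W)+r(t)$, where

$$|\sigma(t)|\le\zeta^2,\qquad \|r(t)\|\le\varepsilon e^{-\kappa(t-t_0)}.$$

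Valid operation is described by the linear inequalities

$$\begin{gathered}c_1\le1+\zeta,\qquad M_1\ge1-\zeta,\qquad M_2\le\sqrt\zeta+4q_0(1-c_1),\\ Y_{\mathsf{halt}}\le\tfrac12,\qquad |y_j|\le2,\qquad \|W\|_\infty\le4q_0.\end{gathered}\tag{6}$$

**Lemma 5 (Runs of the network).** *One can compute $\zeta$ so that the following holds.*

*(i) Suppose that the program is total, and that a run satisfies each inequality in (6) up to an error $\zeta^2$ for all $t\ge t_0$. Then there is a $j$ such that, for all large $t$, we have $y_j\le1/2$, $|Y_{j,-1}-1|\le\zeta$, and $|Y_{j,\varrho}|\le\zeta$ for $\varrho\ne-1$.*

*(ii) Suppose that the program is not total. Then there are an initial point with entries in $[-2,2]$ and an $\varepsilon>0$ with the following property. Every run with this $\varepsilon$ that starts within $\varepsilon$ of that point satisfies (6) forever, with slack at least $\zeta/2$.*

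### 4.4 A Switch Built from Clipping

We now express $g$ through clipping, and add a coordinate $m$ that turns the network off when (6) keeps being violated.

First write each affine part $\ell$ of $g$ as $(k+\ell)_+-(k)_+$, with a large constant $k$. This does not change $g^\sigma$ for $\|W\|_\infty\le4q_0+1$ and $|\sigma|\le1$. Write (6) as $\ell_1(W)\le0,\ldots,\ell_J(W)\le0$. Choose $L$ larger than $1+|\ell(W)|$ on this box, for every affine function $\ell$ now in use.

For $\ell(W)=w^\top W+w_0$ and a small rational $\nu>0$, define

$$\Psi_\ell(m,W)=\frac1\nu\Big[\operatorname{clip}_{1-\nu w_0+\nu L}(m+\nu w^\top W)-\operatorname{clip}_{1-\nu w_0}(m+\nu w^\top W)\Big].$$

Let $N_W$ be $g$ with each $\ell_+$ replaced by $\Psi_\ell$. Since $|\Psi_\ell|\le L$, there is a bound $\|N_W\|_\infty\le B'$ that does not depend on $\nu$. We take $B'\ge4q_0+1$. Now fix $\nu$ so that $\nu(|w^\top W|+|w_0|)\le1/4$ for every $\ell$ and all $\|W\|_\infty\le B'$. On this larger box,

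$$\Psi_\ell=\begin{cases}0,&|m|\le1/2,\\ \min\{(\ell(W)+\sigma)_+,L\},&m\ge1/2,\end{cases}\qquad\text{where }\sigma=\frac{m-1}{\nu}.\tag{7}$$

Finally, put $x=(m,W)$ and

$$N_m=h(m)-\frac1{4LJ}\sum_{i=1}^J\Psi_{\ell_i},\qquad h=2(\operatorname{clip}_1-\operatorname{clip}_{1/2})+\Delta(-\kappa/2)(\operatorname{clip}_2-\operatorname{clip}_1).$$

The function $h$ is odd and nondecreasing. It satisfies $h(1)=1$, and $h(m)<m$ for every other $m>0$. Since $\operatorname{clip}_t(z)=(t/\tau)\operatorname{clip}_\tau(\tau z/t)$, the map $N=(N_m,N_W)$ has the form required in Proposition 4.

**Lemma 6 (The switch).** *Suppose that a perturbed solution does not tend to zero. After possibly changing its sign, $m(t)\to1$ and $\limsup_t\ell_i(W(t))\le0$ for $i=1,\ldots,J$.*

## 5. Analysis of the Stochastic Recursion

The proofs for this section are in Appendix B.

### 5.1 Realization by a Finite Problem

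**Lemma 7 (Realization).** *Let $H(x)=\sum_iv_i\operatorname{clip}_\tau(w_i^\top x)$ have rational coefficients and vanish near the origin. One can compute a whitened problem of either type and a rational $\iota\in(0,1]$ such that $\mathcal H(x)=\iota H(x/\iota)$.*

*The problem has a **null state**, whose feature and trace are zero. For each $l\le d$ it has a **probe state**, whose feature and trace are the $l$th unit vector $\mathbf 1_l$. Transitions between the null state and each probe state have positive probability in both directions, and $\rho>0$ on the transition from a probe state to the null state.*

We apply the lemma to $H=(1+\beta)N$. The factor $\iota$ only dilates the solutions of (4), so we suppress it from the notation.

### 5.2 Tracking, Escape and Accessibility

On a whitened problem, (1) has the form

$$U_{n+1}=\Pi_{B(R)}\Big[U_n+\alpha_n\sum_k\chi_{n,k}F_k(U_n)\Big],\qquad \bar F=\sum_k\bar\chi_kF_k,$$

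with finitely many Lipschitz maps $F_k$. The vector $\chi_n$ lists the indicators of the possible values of $(S_n,S_{n+1})$ and their products with $R_{n+1}$. Its stationary mean is $\bar\chi$. Let $\mathcal F_n=\sigma(S_0,\ldots,S_n,R_1,\ldots,R_n)$ and $t_n=\sum_{j<n}\alpha_j$. Define

$$\mathcal E_n=\sum_{j\ge n}\alpha_j(\chi_j-\bar\chi),\qquad \mathcal G_n=\big\{\|\mathcal E_j\|\le j^{-1/4}\text{ and }\|\chi_j\|\le j^{1/8}\text{ for all }j\ge n\big\}.$$

**Lemma 8 (Tracking).** *For every whitened problem, the following holds.*

*(a) Almost surely, $\mathcal G_n$ occurs for all large $n$. Moreover, $\mathbb P(\mathcal G_n\mid\mathcal F_n)\to1$ uniformly.*

*(b) There is a computable $K$ such that, for every $R\le\infty$ and all large $n$, on $\mathcal G_n$ we have*
$$\sup_{j\ge n}\|U_j\|\le K(1+\|U_n\|),\qquad \limsup_j\|U_j\|\le K.$$

*(c) For each $B_1<R$ there is a constant $K_1$ with the following property. On $\mathcal G_n\cap\{\sup_{j\ge n}\|U_j\|\le B_1\}$ there is an $\varepsilon_n$-solution $u$ on $[t_n,\infty)$, with $\varepsilon_n=K_1n^{-1/8}$, such that*
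$$\|U_j-u(t_j)\|\le\varepsilon_ne^{-\kappa(t_j-t_n)}\qquad(j\ge n).$$

The next two lemmas concern the problems constructed above. A stalled counter has an unstable direction, which is measured by the linear functional

$$\omega_j(u)=y_j+\frac{a\,p_{y_j}}{1+1/T}.$$

Indeed, direct substitution in (4) shows that

$$N_{y_j}(x)=\Delta(1/T)y_j\quad\Longrightarrow\quad\omega_j(\bar F(u))=\omega_j(u)/T.\tag{8}$$

**Lemma 9 (Escape).** *Let $R<\infty$ and $j\in\{1,2\}$. The following event has probability zero: for all large $n$, the projection is inactive and $\omega_j(\bar F(U_n))=\omega_j(U_n)/T$.*

**Lemma 10 (Accessibility).** *One can compute $R_1$ with the following property. Let $R\ge R_1$ and $U_0\in B(R)$, and let $\mathcal O$ be an open ball whose center has norm at most $B$. Then $\mathbb P(U_n\in\mathcal O)>0$ for infinitely many $n$.*

## 6. The Roles of $\beta$ and the Stepsize

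For a whitened problem, the computable condition of Jin et al. (2026, Section 5.1) reads $\beta>\overline L_\lambda-1$. Here $\overline L_\lambda$ is their bound on the Lipschitz constant of $\mathcal H$. Thus every fixed problem converges once $\beta$ is large enough. Theorem 1 uses the other order of quantifiers: no fixed $\beta$ makes convergence decidable over all whitened problems. The two statements are consistent because $C=I$ permits large features in rarely visited states.

The harmonic stepsize enters through Lemma 8(c). Since $t_n=\log n+O(1)$, an error that is polynomially small in $n$ is exponentially small in $t$. A counter weight decays at rate at most $O(1/T)$, so after it is reset it stays above the noise. For $\alpha_n=n^{-c}$ with $c<1$, the noise decays only polynomially in $t$, and our proof does not apply.

## 7. Conclusions

Clipping one scalar in TDRC($\lambda$) changes convergence from an automatic property of whitened problems into a $\Pi^0_2$-complete one. Sufficient conditions can therefore be improved, but they cannot be completed.

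The result is a worst-case statement. The dimension and the feature norms grow with the program, and the probability in Theorem 1(ii) may be very small. We leave open the case of more slowly decreasing stepsizes, and that of on-policy learning with constant $\lambda$ and $\gamma$.

## Appendix A. Proofs for the Mean ODE

We use two elementary properties of the filter. First, if the drive stays in an interval $I$, then $I\times I$ is invariant for $(v,p_v)$ and attracts exponentially. Second, up to an exponentially decaying initial term, each of $v$ and $p_v$ is an average of the past drive. The averaging densities are fixed, are positive on $(0,\infty)$, and have exponential tails.

### A.1 Proof of Lemma 5

In this proof, constants in $O(\cdot)$ depend only on $a$ and the program, and can be bounded explicitly. We impose finitely many smallness conditions on $\zeta$, so a suitable $\zeta$ is computable. We may assume $\varepsilon\le\zeta^3$.

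Call a run *regular* if:

- **(R1)** $|c_1-\cos\vartheta|\le2\zeta$, where $\vartheta=t/T+\text{const}$;
- **(R2)** all Boolean coordinates and their companions lie in $[-\zeta,1+\zeta]$;
- **(R3)** $-3\le y_j\le1+O(\zeta^2)$ and $|p_{y_j}-y_j|=O(\zeta^2)$.

Property (R2) persists once it holds, and it holds eventually, because $\operatorname{step}$ takes values in $[0,1]$.

The same is true of (R3) as long as $|y_j|\le3$. Indeed, the shifted bracket in (5) lies between $0$ and $y_j$. The drive of a counter $y$ therefore has the form

$$(1+\mu(t))y-(y-1+\sigma)_++r,\qquad \mu(t)=O(\zeta^2).\tag{9}$$

This is at most $1+O(\zeta^2)$, which gives the upper bound on $y$. The drive is then $y+O(\zeta^2)$. Hence $\frac{d}{dt}(p_y-y)=-(1+a)(p_y-y)+O(\zeta^2)$, which gives the other bound.

Steps 1–3 concern regular runs.

**Step 1: gates and latches.** Say that a Boolean coordinate is *settled at* $i\in\{0,1\}$ if it and its companion are within $\zeta$ of $i$. If its step function equals $i$ for a time $t_*=O(\log(1/\zeta))$, it settles at $i$. It remains settled while that step function equals $i$.

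Suppose that the settled inputs of a gate determine its Boolean value, whatever the other inputs are. The argument of its step function is affine in the inputs. It is therefore at least $3-O(\zeta)$ or at most $-2+O(\zeta)$, and the step function equals that value exactly. This margin also allows a settled gate to sustain itself through its own input.

Tick $k$ is the interval $2k\pi\le\vartheta\le2(k+1)\pi$. The interval $|\vartheta-l\pi|\le11\sqrt\zeta$ is a *write window* for even $l$ and a *read window* for odd $l$. These windows belong to $E^+$ and $E^-$, respectively. By (R1), the step function of an enable signal is $1$ within $4\sqrt\zeta$ of the centers of its windows. It is $0$ at distance at least $10\sqrt\zeta$ from them. A phase interval of length $\sqrt\zeta$ lasts $\zeta^{-3/2}$, which exceeds any fixed multiple of $t_*$.

Between the windows of a latch, $J_0$ and $J_1$ are settled at $0$, so a settled output keeps its value.

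Now suppose that the data is settled at $i$ throughout a window. Then $J_{1-i}$ stays settled at $0$. Near the center, $J_i$ settles at $1$ and forces the output to settle at $i$. Once $Z=i$ and $J_{1-i}=0$, the output gate has value $i$ whatever $J_i$ is. So the latch ends the window settled at $i$, from any initial state. If it began the window settled at $i$, it stays settled throughout.

Say that tick $k$ *has state* $q$ if, for $|\vartheta-2k\pi|\le12\sqrt\zeta$, the latch $X_q$ is settled at $1$ and the other $X_{q'}$ are settled at $0$. Call $|\vartheta-(2k+1)\pi|\le12\sqrt\zeta$ its *test interval*. If tick $k$ has state $q$, the preceding observations give three facts.

- **(S1)** The $Y$-latches encode $q$ and its rates between the two write windows of the tick. A $Y$-latch whose value is the same in two consecutive ticks stays settled across their common window.
- **(S2)** After the read window, $X_{q'}$ is settled at $0$ unless $q'$ is a successor of $q$ in the table.
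- **(S3)** If $q$ has no test, the next tick has the prescribed state. If $q$ tests counter $j$, the next tick has the success state when $y_j\ge0.012$ throughout the test interval. It has the failure state when $y_j\le0.009$ throughout that interval.

**Step 2: counter accuracy.** Consider consecutive ticks that have states. Let $y$ be a counter, and let $\varrho(t)$ be its prescribed rate. By (S1), we have $1+\mu(t)=\Delta(-\varrho(t)/T)$ in (9), except in write windows where this rate changes.

Suppose that, at a time $t'\ge t_0$,

$$y(t')>0,\qquad p_y(t')/y(t')=1+O(\zeta^2),\qquad \varepsilon\le\zeta^2y(t').\tag{10}$$

By (R3), these conditions hold whenever $y(t')\ge0.009$. We claim that, if $[t',t]$ meets at most three windows in which the rate changes, then

$$\log\frac{y(t)}{y(t')}=-\frac1T\int_{t'}^t\varrho+O(\sqrt\zeta)-\Lambda,\qquad 0\le\Lambda\le O(\zeta^2)\,\big|\{s\in[t',t]:y(s)>1-\zeta^2\}\big|.\tag{11}$$

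Let $\psi=\dot y/y$, and let $k(t)$ be the drive (9) divided by $y$. The filter equations give

$$\dot\psi=a\big(k(t)-\Delta(\psi)\big).$$

As long as $y(t)\ge\frac12y(t')e^{-\kappa(t-t')/2}$, we have $|r/y|\le2\zeta^2e^{-\kappa(t-t')/2}$, and so $k=1+O(\zeta^2)$. Since $\Delta(0)=1$ and $\Delta'(0)>1$, it follows that $\psi=O(\zeta^2)$. For small $\zeta$, this preserves the assumed lower bound on $y$.

On an interval of constant rate, the error $\tilde\psi=\psi+\varrho/T$ satisfies

$$\dot{\tilde\psi}=-\big(1+a+O(\zeta^2)\big)\tilde\psi+a\big(k-\Delta(-\varrho/T)\big).$$

We apply variation of constants and integrate in time. The contributions to $\int\tilde\psi$ are as follows.

- The initial value, the jumps of $\varrho/T$, and the term $r/y$ contribute $O(\zeta^2)$.
- Each exceptional window contributes $O(\zeta^2\cdot\sqrt\zeta\,T)=O(\sqrt\zeta)$.
- The term $-(y-1+\sigma)_+/y$ is nonpositive, has size $O(\zeta^2)$, and vanishes for $y\le1-\zeta^2$. It contributes $-\Lambda$.

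This proves (11).

**Step 3: resetting and counting.** Call a counter *reset* if $y,p_y\in[1-\zeta,1+\zeta]$. A reset counter remains reset while its rate latches are settled on $-1$. Indeed, we then have $\mu\ge\zeta^2$, so (9) is at least $1-\zeta$ whenever $y\ge1-\zeta$. Also, by (R3), a counter is reset as soon as $y\ge1-\zeta/2$.

**(C1)** *Suppose that $y\ge0.009$ at some time in the test interval of a tick, and that the rate is $-1$ in this tick and the next. Then the counter is reset when the last write window of the next tick opens.*

Otherwise $y$ stays below $1-\zeta/2$. Then (11) gives $y\ge0.009\,e^{3\pi-O(\sqrt\zeta)}>1$ at that time, a contradiction.

**(C2)** *Suppose that a counter is reset when a write window opens. Let it then have rate $\varrho>0$ for $n$ ticks and rate $0$ for one tick, where $\varrho n$ is an integer. If it is subsequently tested at rate $-1$, the test first succeeds in the $(\varrho n)$th such tick.*

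Let $z(t)$ be the ideal counter. By (11), $y\le e^{-2\pi z+O(\sqrt\zeta)}$. So, until $z$ comes back down to $1/4$, the inequality $y>1-\zeta^2$ can hold only during an initial period of length $O(\sqrt\zeta\,T)$. Hence $\Lambda=O(\sqrt\zeta)$ and

$$y=e^{-2\pi z+O(\sqrt\zeta)},$$

uniformly in $n$. In the test intervals, $z$ is within $O(\sqrt\zeta)$ of $\varrho n-\frac12,\ldots,\frac32,\frac12$. Since $e^{-3\pi}<0.009$ and $e^{-\pi}>0.012$, (S3) proves (C2).

**Step 4: proof of (ii).** Let $n$ be an input on which the program does not halt. Start at $\vartheta=0$, with the clock on its solution $e^{\mathrm i\vartheta}$. Set

$$y_1=e^{-2\pi n},\qquad y_2=1,\qquad M_1=1,\qquad M_2=0.$$

Let all latches encode $\mathsf{count}_0$, and give the other Boolean coordinates the values that these choices determine. Except for the clock, each companion equals its coordinate. Take $\varepsilon\le\zeta^3e^{-2\pi n}$.

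The clock is linear, with eigenvalues $\mathrm i/T$ and $-1-a-\mathrm i/T$. Its error is therefore $O(\varepsilon)$ for all time, and (R1) holds.

Condition (10) holds initially for both counters. By (11) and (S3), the first counting phase lasts exactly $n$ ticks. By induction, (S1)–(S3), (C1) and (C2) show that the run follows the automaton forever. The same induction gives $0<y_j\le1+O(\zeta^2)$, so the run stays regular. The state $\mathsf{halt}$ never occurs.

It remains to check the first three inequalities in (6). We have $c_1\le1+O(\zeta^3)$. Since $|c_1|+|c_2|\ge|c_1+\mathrm ic_2|$, we also have $M_1\ge1-O(\zeta^2)$. The bound $M_2\le2q_0$ always holds, and it suffices when $c_1\le1/2$. When $c_1>1/2$, the $X$-latches have encoded one state for a time of order $T$, or since the start. Hence $M_2=O(\zeta)$. All the inequalities therefore have slack at least $\zeta/2$.

**Step 5: proof of (i).** We increase $t_0$ as needed. Properties (R2) and (R3) hold eventually. The linear clock equation gives

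$$c_1+\mathrm ic_2=Ae^{\mathrm it/T}+o(1)$$

for some $A\in\mathbb C$. The first inequality in (6) gives $|A|\le1+\zeta+\zeta^2$. The limiting clock varies at rate $O(1/T)$, so eventually $M_1=|c_1|+|c_2|+O(\zeta^2)$. Evaluating the second inequality when $Ae^{\mathrm it/T}$ is real gives $|A|\ge1-\zeta-O(\zeta^2)$. Thus the run is eventually regular.

We next show that every late tick has a state. For $|\vartheta-2k\pi|\le13\sqrt\zeta$, the third inequality in (6) gives $M_2=O(\sqrt\zeta)$. The function $\Theta(t)$ is always at least $-O(\zeta)$, and it is $O(1)$-Lipschitz in time. If $\Theta(t)\ge1/20$, the averaging formula would bound $M_2(t)$ below by a positive constant independent of $\zeta$. Hence $\Theta<1/20$ throughout this interval.

It follows that each $X_q$ stays within $1/10$ of one fixed element of $\{0,1\}$ on the interval. Its two auxiliary gates are settled at $0$, so its step function equals that element, and $X_q$ settles within time $t_*$. Since $|\sum_qX_q-1|<1/10$, exactly one of these latches settles at $1$. So tick $k$ has a state.

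By (S2), consecutive states follow edges of the table. By (6), the state $\mathsf{halt}$ does not occur. By (S3), a success transition implies that the tested counter exceeded $0.009$ during the test interval. Thus (C1) applies after every success transition.

Suppose that every counting and multiplying phase ends. After a multiplying phase, counter 2 is reset in $\mathsf{restart}$. The next counting phase starts in $\mathsf{count}_0$ and lasts some number $n\ge1$ of ticks. It is followed by $\mathsf{clear}_{n\bmod D}$, in which counter 1 is reset. From this point, (C1) and (C2) show that the run executes the program on input $n$. The program is total, so the run reaches $\mathsf{halt}$, a contradiction.

Therefore some phase never ends. Its tested counter $j$ has rate $-1$ forever, and (S1) gives the assertion about the latches $Y_{j,\varrho}$. If $y_j\ge1/2$ at a late time, then by (11) and Step 3 the counter becomes and remains reset. Its test would then succeed. Hence $y_j<1/2$ for all large $t$. ∎

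### A.2 Proof of Lemma 6

Since $N$ is bounded, the solution is bounded. Since $r\to0$, the Arzelà–Ascoli theorem shows that its limit set $\Omega$ is a compact, connected union of entire orbits of (4) with $r=0$. Near the origin, the system is linear and Hurwitz. Hence $0\in\Omega$ would imply convergence to zero, and so $0\notin\Omega$.

Let $\Omega'$ be any nonempty compact union of entire orbits that does not contain $0$. On $\Omega'$, the vectors $x$ and $p$ are averages of past values of $N$. Thus $\|W\|_\infty\le B'$, and (7) applies. Let $\bar m=\max_{\Omega'}|m|$. If $\bar m\le1/2$, then $N=0$ on $\Omega'$, which forces $\Omega'=\{0\}$. So $\bar m>1/2$.

For $m\ge1/2$ we have $-1/4\le N_m\le h(m)$, and $N$ is odd. Therefore

$$|N_m|\le\max\{h(|m|),1/4\}.\tag{12}$$

Averaging gives $\bar m\le h(\bar m)$, and hence $\bar m=1$.

Taking $\Omega'=\Omega$ shows that $|m|$, $|p_m|$ and $|N_m|$ are at most $1$ on $\Omega$. Suppose that an orbit in $\Omega$ has $|m|,|p_m|\le m'<1$ at some time, where we may take $m'\ge1/2$. By (12), these bounds persist. The limit set of that orbit then has $\bar m<1$, which is impossible.

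So at every time, $|m|=1$ or $|p_m|=1$. The averaging densities are positive, so $N_m$ equals $1$ on the whole past or equals $-1$ on the whole past. Consequently, $m=N_m=\pm1$ on $\Omega$. By connectedness the sign is constant, and by oddness we may take it to be positive. Then all $\Psi_{\ell_i}$ vanish on $\Omega$, and (7) gives $\ell_i(W)\le0$ there. ∎

### A.3 Proof of Proposition 4

(i) Consider a perturbed solution that does not tend to zero. By Lemma 6 and (7), after a possible sign change its $W$-part is eventually a run as in Lemma 5(i). For the counter $j$ given there, each positive part in (5) is active or inactive with a fixed margin. No truncation at $L$ occurs. Hence $N_{y_j}=\Delta(1/T)y_j$ in a fixed neighborhood of the late trajectory. This identity is unaffected by the sign change.

(ii) Start $W$ and its companions at the point in Lemma 5(ii), and set

$$(m-1,\;p_m-1)=\tfrac12\nu\zeta^2\,\big(1,\;1-\kappa/(2a)\big).$$

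This defines $u^\circ$, and its norm has a computable bound $B$.

First solve the $m$-equation with the drive $1+\Delta(-\kappa/2)(m-1)+r_m$. Its eigenvalues are $-\kappa/2$ and $-1-a+\kappa/2$, while $r$ decays at rate $\kappa$. So, for initial errors at most $\varepsilon$,

$$m(t)-1=\big(\tfrac12\nu\zeta^2+O(\varepsilon)\big)e^{-\kappa(t-t_0)/2}.$$

For small $\varepsilon$, we have $0<\sigma(t)\le\zeta^2$. The run with this $\sigma$ satisfies (6) with slack $\zeta/2$, so every $\Psi_{\ell_i}$ vanishes along it. By (7), the resulting curve solves (4). By uniqueness it is the given $\varepsilon$-solution, and $m(t)\to1$. ∎

## Appendix B. Proofs for the Stochastic Recursion

### B.1 Proof of Lemma 7

Since $H$ vanishes near the origin, $\sum_iv_iw_i^\top=0$. In both constructions we first create states that realize $H$, together with the probe states. We arrange that their total probability and their contribution $C'$ to $C$ are arbitrarily small.

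We then write $I-C'=\sum_{l=1}^dd_lb_lb_l^\top$, with rational $d_l>0$ and rational vectors $b_l$. For a large integer $k'$, we add filler states with features $k'b_l$ and probabilities $d_l/k'^2$. The null state receives the remaining probability and serves as $S_0$. This gives $C=I$.

*Type I.* An action names the next state, and the behavior policy draws it from $\xi$. Let $\xi_0$ be a small positive rational. For each $i$, create a state with feature $w_i$ and probability $\xi_0$. Create also a successor with feature $v_i/(\gamma\xi_0)$ and probability $\xi_0^3$. Each probe state has probability $\xi_0$.

The target policy moves from the first state of each pair to its successor, and from all other states to the null state. Then $\mathcal H=H$, and

$$C'=\xi_0\Big(I+\sum_iw_iw_i^\top+\gamma^{-2}\sum_iv_iv_i^\top\Big)\to0\qquad(\xi_0\to0).$$

*Type II.* The chain runs through deterministic episodes that are chosen independently. Put $\gamma=0$ at the first state of each episode and $\gamma=1$ elsewhere. Each probe, filler or null state is an episode of length one. We choose each episode with probability proportional to the desired stationary probability of its states.

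For a large integer $b$, let $k=b^4$, $\iota=b^{-3}$ and $\xi_0=b^{-5}$. Episode $i$ begins with $k$ states that have feature $w_i/(k\iota)$ and $\lambda=1$. It ends with one state that has feature $\iota v_i/\xi_0$ and $\lambda=0$. Each of these states, and each probe state, has probability $\xi_0$.

The trace is a function of the state, and it equals $w_i/\iota$ at the $k$th state of episode $i$. Only the transitions out of these $k$th states have $(1-\lambda_{n+1})\gamma_{n+1}\ne0$. Hence $\mathcal H(x)=\iota H(x/\iota)$. The states of episode $i$ have total probability $O(1/b)$, and they contribute $b^{-3}w_iw_i^\top+b^{-1}v_iv_i^\top$ to $C'$.

In both constructions, the left side of (2) is $\sum_iv_iw_i^\top=0$. Hence $A_\lambda=C=I$. ∎

### B.2 Proof of Lemma 8

(a) By the Poisson equation for the finite chain, $\chi_j-\bar\chi$ is a martingale difference with bounded variance plus a bounded telescoping term. Hence $\sum_j(j+1)^{-2/3}(\chi_j-\bar\chi)$ converges almost surely. Summation by parts gives $\mathcal E_n=o(n^{-1/3})$. The Gaussian tail bound gives $\|\chi_j\|\le j^{1/8}$ eventually. This proves the first assertion.

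The conditional probability of $\mathcal G_n$ depends on the past only through $S_n$. For the stationary chain, $\mathbb P(\mathcal G_n)\to1$ and every state has positive probability. The uniform assertion follows.

(b) Let $Q\succ0$ solve $G^\top Q+QG=-I$. Then

$$2u^\top Q\bar F(u)\le-\tfrac12\|u\|^2+K_0,\qquad K_0=2\|Q\|^2\sup\|\mathcal H\|^2.$$

Define $V_j=U_j^\top QU_j+2\sum_k\mathcal E_{j,k}U_j^\top QF_k(U_j)$. The projection multiplies a vector by a scalar in $(0,1]$, so it does not increase $u^\top Qu$. On $\mathcal G_n$ we also have $\|U_{j+1}-U_j\|=O(\alpha_jj^{1/8})(1+\|U_j\|)$. Using $\mathcal E_{j+1}=\mathcal E_j-\alpha_j(\chi_j-\bar\chi)$, we obtain

$$V_{j+1}\le V_j+2\alpha_jU_j^\top Q\bar F(U_j)+O(\alpha_jj^{-1/8})(1+\|U_j\|^2).$$

Moreover, $V_j=U_j^\top QU_j+O(j^{-1/4})(1+\|U_j\|^2)$. So, for large $n$ and all $j\ge n$,

$$V_{j+1}\le\Big(1-\frac{\alpha_j}{4\|Q\|}\Big)V_j+(K_0+1)\alpha_j.$$

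Both bounds follow, with $K$ determined by $Q$ and an upper bound on $K_0$.

(c) On the stated event, the projection is inactive. Put $\tilde U_j=U_j+\sum_k\mathcal E_{j,k}F_k(U_j)$. Then $\tilde U_j-U_j=O(j^{-1/4})$, and

$$\tilde U_{j+1}-\tilde U_j=\alpha_j\bar F(U_j)+\sum_k\mathcal E_{j+1,k}\big(F_k(U_{j+1})-F_k(U_j)\big)=\alpha_j\big(\bar F(\tilde U_j)+O(j^{-1/8})\big).$$

Interpolate the $\tilde U_j$ linearly at the times $t_j$. Since $t_j-t_n=\log(j/n)+O(1)$, the interpolant satisfies

$$\dot{\tilde U}=\bar F(\tilde U)+\tilde r,\qquad \|\tilde r(t)\|=O(n^{-1/8})e^{-(t-t_n)/8}.$$

Let $w$ solve $\dot w=Gw+\tilde r$ with $w(t_n)=0$. The eigenvalues of $G$ are $-1$ and $-a$, so $\|w(t)\|=O(n^{-1/8})e^{-\kappa(t-t_n)}$. The curve $u=\tilde U-w$ solves (4) with $r=N(x+w_x)-N(x)$. Since $N$ is Lipschitz, both required estimates hold. ∎

### B.3 Proof of Lemma 9

Write $\omega=\omega_j$. It suffices to fix $n_0$ and consider the event that the stated conditions hold for all $n\ge n_0$. On the whole probability space, define

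$$D_n=\sum_k(\chi_{n,k}-\bar\chi_k)\,\omega(F_k(U_n)),\qquad b_n=\alpha_n\prod_{i=n_0}^n(1+\alpha_i/T)^{-1}\asymp n^{-1-1/T}.$$

On the event, $\omega(U_{n+1})=(1+\alpha_n/T)\omega(U_n)+\alpha_nD_n$. Since $U_n$ is bounded, the event implies

$$Z:=\omega(U_{n_0})+\sum_{n\ge n_0}b_nD_n=0.$$

We show that $\mathbb P(Z=0)=0$.

The Poisson equation gives

$$D_n=\tilde D_{n+1}+\varphi(U_n,S_n)-\varphi(U_n,S_{n+1}),$$

where $\varphi$ is bounded and Lipschitz in $u\in B(R)$. The martingale difference $\tilde D_{n+1}$ is a bounded function of $(U_n,S_n,S_{n+1})$, plus the reward term

$$\rho_n\,\omega(\eta e_n,e_n)\,R_{n+1}.$$

Let $l$ be the index of the coordinate $y_j$. In the original variables, $\omega(x,\theta)=x_l-\eta\theta_l/(1+1/T)$. Hence $\omega(\eta\mathbf 1_l,\mathbf 1_l)=\eta/(T+1)\ne0$. The reward term is therefore nondegenerate on the transition from probe state $l$ to the null state.

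Put $s_n^2=\sum_{i\ge n}b_i^2\asymp nb_n^2$ and $Z_n=s_n^{-1}\sum_{i\ge n}b_i\tilde D_{i+1}$. By irreducibility, the probe transition has probability bounded below in every block of a fixed length. Together with Burkholder's inequality, this gives constants $0<k_1,k_2<\infty$ such that

$$\mathbb E[Z_n\mid\mathcal F_n]=0,\qquad \mathbb E[Z_n^2\mid\mathcal F_n]\ge k_1,\qquad \mathbb E[Z_n^4\mid\mathcal F_n]\le k_2.$$

A law with bounded fourth moment that is almost concentrated on a short interval has small variance. So there is a $k_3>0$ such that, given $\mathcal F_n$, the variable $Z_n$ lies in any prescribed interval of length $k_3$ with probability at most $1-k_3$.

We have $\|U_{i+1}-U_i\|=O(\alpha_i)(1+|R_{i+1}|)$. Summation by parts then shows that the $\varphi$-terms in $\sum_{i\ge n}b_iD_i$ have conditional $L^1$ norm $O(b_n)=o(s_n)$. Thus $Z$ is an $\mathcal F_n$-measurable variable plus $s_n(Z_n+o(1))$, where the error is uniform in conditional $L^1$.

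It follows that $\mathbb P(Z=0\mid\mathcal F_n)\le1-k_3/2$ for large $n$. By Lévy's zero–one law, $\mathbb P(Z=0)=0$. ∎

### B.4 Proof of Lemma 10

By Lemma 8 and recurrence, there are arbitrarily large $n_1$ such that, with positive probability, $S_{n_1}$ is the null state and $\|U_{n_1}\|\le K+1$. We steer the iterates from any such point.

Consider an excursion from the null state to probe state $l$ and back. Its first step multiplies $x$ by $1-\eta\alpha_n\beta$ and leaves $\theta$ unchanged. Its second step is

$$x\leftarrow x-\eta\alpha_{n+1}(x_l\mathbf 1_l+\beta x)+\eta k\mathbf 1_l,\qquad \theta\leftarrow\theta+k\mathbf 1_l,$$

where $k=\alpha_{n+1}\delta_{n+1}$. A suitable reward gives $k$ any prescribed value. For large $n_1$, we therefore have two operations.

- *Relaxation.* Cycle through the probes with $k=0$. This fixes $\theta$ and sends each coordinate of $x$ monotonically to zero.
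- *Translation.* Visit each probe once. This adds any prescribed vector $v$ to $\theta$ and adds $\eta v$ to $x$. On bounded sets, the error in $x$ is $O(\alpha_{n_1})$.

Let $(x^\circ,\theta^\circ)$ be the center of $\mathcal O$. Translate $\theta$ to $\theta^\circ-x^\circ/\eta$, relax $x$, and then translate by $v=x^\circ/\eta$. For large $n_1$ and a long enough relaxation, the final point lies in $\mathcal O$.

The whole path has a norm bound that is computable from $K$, $B$ and $\eta$. Choose $R_1$ above this bound, so that the projection is inactive. The prescribed state sequence has positive probability. The endpoint is continuous in the rewards, and their law has full support. Hence $\mathcal O$ is reached with positive probability at some time after $n_1$. ∎

## Appendix C. Proofs of the Main Results

**Proof of Theorem 1.** Apply Proposition 4 and Lemma 7. Choose $R_*>\max\{R_1,\,K(B+2)\}$.

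(i) First let $R<\infty$. By Lemma 8, almost surely the projection is eventually inactive and $U_n-u(t_n)\to0$ for a perturbed solution $u$. By Proposition 4(i), this solution tends to zero or stalls. If it stalls, then (8) gives $\omega_j(\bar F(U_n))=\omega_j(U_n)/T$ for some $j$ and all large $n$. By Lemma 9, this has probability zero. Hence $U_n\to0$ almost surely.

For $R=\infty$, the iterates are almost surely bounded by Lemma 8(b). They therefore coincide with the projected iterates for some integer radius, and the conclusion follows from the finite case.

(ii) Let $u^\circ$ and $\varepsilon\le1$ be as in Proposition 4(ii). By Lemma 10, the event $\|U_n-u^\circ\|<\varepsilon/2$ has positive probability for arbitrarily large $n$. By Lemma 8(a), so does its intersection with $\mathcal G_n$.

On this intersection, Lemma 8(b) gives $\sup_{j\ge n}\|U_j\|\le K(B+2)<R$. For large $n$, Lemma 8(c) then provides an $\varepsilon$-solution that starts within $\varepsilon$ of $u^\circ$ and is asymptotic to the iterates. Its $m$-coordinate has a nonzero limit. Hence $\liminf_j\|U_j\|>0$ on an event of positive probability. ∎

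**Proof of Corollary 2.** Hardness follows from Theorem 1 and the Fact in Section 2.2. For membership in $\Pi^0_2$, consider the statement

$$\forall k\ge1\ \exists n\ge k:\quad \mathbb E\min\{1,\|U_n\|\}<1/k.\tag{13}$$

The expectation is a finite sum of Gaussian integrals of bounded computable functions. It is therefore a computable real, and (13) is $\Pi^0_2$.

Convergence in probability implies (13). Conversely, (13) and Fatou's lemma give $\liminf_n\|U_n\|=0$ almost surely. The perturbed solution of Lemma 8 then has the origin in its limit set. The system is linear and Hurwitz near the origin, so this solution tends to zero. Thus (13), convergence in probability and almost sure convergence are equivalent. ∎

**Proof of Proposition 3.** Let $Q$ be as in Appendix B.2. Since $\mathcal H$ is bounded and vanishes near zero, we can compute two sublevel sets $D_0\subset D_1$ of $u^\top Qu$, at positive levels, with the following properties. The function $\mathcal H$ vanishes on $D_0$, and every solution of (3) enters $D_1$.

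The interior of $D_0$ is forward invariant and is attracted to the origin. By compactness, global asymptotic stability holds if and only if the flow maps $D_1$ into the interior of $D_0$ at some integer time. When this inclusion holds, it is verified by Euler's method on a sufficiently fine finite grid, with errors bounded by Gronwall's inequality. Enumerating the times and grids proves the proposition. ∎
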